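\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\SUM}{\mathit{SUM}}
\newcommand{\AVG}{\mathit{AVG}}
\newcommand{\aggr}{\mathit{aggr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharing and Splitting Weight Constraints:\\
Lower Bounds for Faithful Encodings of Aggregates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and You encode a ground aggregate $\SUM\ge k$ or $\AVG\ge k$ over $n$ atoms by a weight constraint with $n$ literals. When the same aggregate is compared with $m$ bounds, as happens when its result is a variable, this takes $nm$ literals. We ask whether the constraints can share their work, or be split into shorter ones. We consider \emph{faithful} encodings, which preserve answer sets one-to-one in every definite context, including recursive ones. Size is the number of literal occurrences, and an encoding may use new atoms, recursion and arbitrary real weights.

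We show that sharing does not help in the worst case: for $m=o(\sqrt n/\log n)$, the smallest faithful encoding can have size $(1-o(1))nm$. In this range the encoding of Liu and You is optimal, including its leading constant. We also show that splitting is expensive: for every fixed $\eps>0$, a single aggregate can require size $\Omega(n^2/\log^2 n)$ if no constraint may have more than $(1-\eps)n$ literals. For $\SUM$, normal rules already achieve this size up to a polylogarithmic factor. The hard aggregates are obtained by counting, and their values are integers of at most $O(n)$ bits. Both results follow from a lower bound for threshold networks of arbitrary depth.
\end{abstract}

\noindent\textbf{Keywords:} Stable model, Weight constraint, Aggregate, Faithful encoding, Threshold circuit.

\section{Introduction}

In answer set programming (ASP), a condition on a set of atoms is usually written as an aggregate and passed to the solver as a weight constraint \cite{SNS02}. Liu and You \cite{LY} justified this step for the semantics based on conditional satisfaction \cite{SP07}. They showed that the standard aggregates, with any comparison other than $\neq$, have weight constraint encodings of size linear in the domain of the aggregate. They concluded that a light front end can take the place of an explicit implementation of aggregates.

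The linear bound concerns one ground aggregate. The syntax in \cite{LY} also allows the result of an aggregate to be a variable, as in
\[
h(K)\leftarrow \mathit{level}(K),\ \SUM(\{X\mid p(X)\})\ge K .
\]
With $n$ values for $X$ and $m$ values for $K$, this rule is specified by $n+m$ numbers. Its encoding consists of $m$ weight constraints of length $n$ that differ only in their bounds. The duplication is a problem in practice, and Alviano, Dodaro and Maratea \cite{ADM18} added a special propagator to a solver to avoid it for nonrecursive aggregates. One may hope that a better front end would do the same job. Indeed, if only satisfaction has to be preserved, then $O(n+m)$ literals suffice (Example~\ref{ex:sat}).

In this paper we show that there is no such front end if the encoding must be \emph{faithful}, that is, if it must preserve answer sets one-to-one whatever definite rules are added to the program. We measure size by literal occurrences and charge nothing for weights. For every fixed $\eps>0$, and for both $\SUM$ and $\AVG$, we prove two worst-case bounds.

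The first concerns sharing. If $m$ is at most a small constant times $\sqrt n/\log n$, a faithful encoding of the $m$ instances may need $(1-\eps)nm$ literals. Nothing is then gained by encoding the instances together. In particular, a rule specified by $O(n)$ numbers may need $\Omega(n^{3/2}/\log n)$ literals.

The second concerns splitting. A single instance may need $\Omega(n^2/\log^2n)$ literals if every constraint has length at most $(1-\eps)n$. For the $\SUM$ aggregates in question, known translations to normal rules \cite{BGJ14} match this bound up to a polylogarithmic factor. Thus weight constraints that are slightly shorter than the aggregate are of almost no use in encoding it.

Both bounds hold for encodings with new atoms, negation, positive recursion and real weights. They rest on a result about threshold networks, which has a consequence outside ASP. Some linear threshold function of $n$ variables requires $\Omega(n^2/\log^2 n)$ wires in every threshold circuit of fan-in at most $(1-\eps)n$, whatever its depth and weights. At this fan-in, the usual counting argument gives only a linear bound.

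Section~\ref{sec:prelim} recalls the two semantics. Section~\ref{sec:enc} defines faithful encodings and turns them into threshold networks. Section~\ref{sec:net} proves the lower bound for networks. Section~\ref{sec:main} applies it to aggregates and compares the results with earlier work. Section~\ref{sec:concl} lists the questions left open.

\section{Preliminaries}
\label{sec:prelim}

All programs are finite and ground. Logarithms are to base $2$.

\subsection{Stable Models of Weight Constraint Programs}

A \emph{weight constraint} $W$ has the form
\[
l\,[\ell_1=w_1,\dots,\ell_r=w_r]\,u ,
\]
where each $\ell_i$ is an atom or a negated atom, and the weights and bounds are real. Either bound may be absent. A set of atoms satisfies $W$ if the total weight of the literals that it makes true lies between $l$ and $u$. The \emph{length} of $W$ is $r$. As in \cite{SNS02,LY}, a negative weight is removed at the outset by complementing its literal and shifting the bounds. This does not change the length.

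A \emph{weight constraint program} $Q$ is a set of rules $W_0\leftarrow W_1,\dots,W_k$. Its \emph{size} $\|Q\|$ is the total length of all occurrences of constraints in it. A literal $\ell$ abbreviates $1[\ell=1]1$. A \emph{definite} program has only rules whose head and body elements are atoms. We identify a set of atoms with the corresponding set of facts.

For a set of atoms $M$, the constraint $W^M$ is obtained by deleting the upper bound and the negative literals of $W$, and subtracting from $l$ the weight of the negative literals true in $M$. The \emph{reduct} $Q^M$ contains the rule $a\leftarrow W_1^M,\dots,W_k^M$ whenever $W_0\leftarrow W_1,\dots,W_k$ is in $Q$, the atom $a\in M$ occurs positively in $W_0$, and $M$ respects the upper bounds of $W_1,\dots,W_k$. The set $M$ is a \emph{stable model} of $Q$ if it satisfies $Q$ and is the least model of $Q^M$ \cite{SNS02}.

\subsection{Answer Sets of Aggregate Programs}

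We consider aggregates $A$ of the form
\begin{equation}
\label{eq:aggr}
\aggr(\{X\mid p(X)\})\ge k ,
\end{equation}
where $\aggr$ is $\SUM$ or $\AVG$, the \emph{bound} $k$ is an integer, and $X$ ranges over distinct integers $a_1,\dots,a_n$, called the \emph{values}. The \emph{domain} of $A$ is $D=\{p(a_1),\dots,p(a_n)\}$. A set $I$ satisfies $A$ if the sum, respectively the average, of $\{a_i\mid p(a_i)\in I\}$ is at least $k$. We take an $\AVG$ aggregate to be false when this set is empty; the lower bounds do not depend on this convention.

For $S\subseteq M$, we say that $S$ \emph{conditionally satisfies} $A$ with respect to $M$, written $S\models_M A$, if every $I$ with $S\subseteq I\subseteq M$ satisfies $A$. For an atom $a$, $S\models_M a$ means $a\in S$. The rules of an \emph{aggregate program} $P$ have an atom as head, and atoms and aggregates in the body. Let $K_P(S,M)$ be the set of heads of the rules all of whose body elements are conditionally satisfied by $S$ with respect to $M$. A model $M$ of $P$ is an \emph{answer set} if it is the least fixpoint of $S\mapsto K_P(S,M)$ on the subsets of $M$ \cite{SP07}.

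\section{Encoding Aggregates with a Common Domain}
\label{sec:enc}

In this section we define the encodings to be studied and recall the upper bound. We then show that every such encoding contains a threshold network that decides conditional satisfaction.

\subsection{Faithful Encodings}

\begin{definition}
An \emph{$(n,m)$-program} for $\aggr$ is a program
\[
P=\{h_j\leftarrow A_j\mid 1\le j\le m\},
\]
where $A_1,\dots,A_m$ have the form (\ref{eq:aggr}) with a common domain $D$ of size $n$ and bounds $k_1,\dots,k_m$. The set $H=\{h_1,\dots,h_m\}$ consists of $m$ atoms outside $D$.
\end{definition}

The next definition is a version of the faithfulness and modularity usually required of translations between classes of logic programs \cite{Jan06,AFG15}.

\begin{definition}
\label{def:faithful}
A weight constraint program $Q$ is a \emph{faithful encoding} of an $(n,m)$-program $P$ if, for every definite program $C$ over $D\cup H$, the map $M\mapsto M\cap(D\cup H)$ is a bijection from the stable models of $Q\cup C$ onto the answer sets of $P\cup C$.
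\end{definition}

No other condition is placed on $Q$. In particular, it need not be efficiently computable from $P$. The following upper bound is that of Liu and You \cite[Section~5]{LY}, with a small adjustment for the empty average.

\begin{proposition}
\label{prop:upper}
Every $(n,m)$-program has a faithful encoding of size $m(n+1)$.
\end{proposition}

\begin{proof}
Replace $A_j$ by a constraint $W_j$ without an upper bound. For $\SUM$, give $p(a_i)$ the weight $a_i$ and use the lower bound $k_j$. For $\AVG$, give it the weight $(n+1)(a_i-k_j)+1$ and use the lower bound $1$. In both cases $W_j$ and $A_j$ have the same models.

After negative weights are removed, each atom occurs once in $W_j$. The least weight of a set between $S$ and $M$ is therefore obtained by evaluating the positive literals in $S$ and the negative ones in $M$. Hence $S\models_M A_j$ iff $S$ satisfies $W_j^M$. So for every definite context and every model $M$, the two fixpoint constructions agree.
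\end{proof}

For satisfaction alone, two long constraints are enough.

\begin{example}
\label{ex:sat}
Consider $\SUM$ with positive values and bounds $0<k_1<\dots<k_m\le\sum_i a_i$. Put $k_0=0$ and $k_{m+1}=1+\sum_i a_i$. Reading atoms as $0/1$ variables, take the constraints $h_j\ge h_{j+1}$ for $j<m$, together with
\[
\sum_i a_i\,p(a_i)-\sum_j (k_j-k_{j-1})h_j\ge 0,
\qquad
\sum_i a_i\,p(a_i)-\sum_j (k_{j+1}-k_j)h_j\le k_1-1 .
\]
If exactly $h_1,\dots,h_r$ are true, the last two constraints say that the sum lies in $[k_r,k_{r+1})$. The models are thus the sets in which every $h_j$ has the truth value of $A_j$. The total length is less than $2n+4m$. However, these constraints only check the $h_j$. They do not derive them from the atoms derived so far, which a recursive context requires. \qed
\end{example}

\subsection{Faithful Encodings as Threshold Networks}

A \emph{network} has Boolean input nodes and a finite set $G$ of \emph{gates}. Each gate $g$ has a list of $f_g$ predecessors, which are input nodes or gates; $f_g$ is its \emph{fan-in}. Cycles are allowed. The lists of predecessors form the \emph{wiring}. Each gate also has a \emph{parameter} $\pi_g=(\alpha_g,\theta_g)$, with weights $\alpha_g\in\mathbb R_{\ge0}^{f_g}$ and threshold $\theta_g\in\mathbb R$. The \emph{size} of the network is $\sum_{g\in G}(f_g+1)$.

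The input nodes keep their values throughout a computation. At time $0$ all gates are off. Gate $g$ is on at time $t+1$ iff $\ip{\alpha_g}{v}\ge\theta_g$, where $v\in\{0,1\}^{f_g}$ lists the states of its predecessors at time $t$. As the weights are nonnegative, a gate that is on stays on, and nothing changes after time $|G|$.

A gate \emph{fires} if it is eventually on. Its \emph{firing time} is the first time at which it is on, or $\infty$ if there is none. The gates that fire form the least set closed under the rule above, and this set depends monotonically on the input.

\begin{lemma}
\label{lem:network}
Let $Q$ be a faithful encoding of an $(n,m)$-program $P$ in which $D$ satisfies every $A_j$. There is a network of size $O(\|Q\|)$, with input nodes $D$ and gates $o_1,\dots,o_m$, such that
\begin{enumerate}
\item[(i)] for every $S\subseteq D$, the gate $o_j$ fires on input $S$ iff $S\models_D A_j$;
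\item[(ii)] for every $f\ge2$, the number of gates of fan-in greater than $f$ is at most the number of occurrences in $Q$ of constraints of length greater than $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M=D\cup H$. The only answer set of $P\cup M$ is $M$. So $Q\cup M$ has exactly one stable model $M'$, and $M'\supseteq M$. For $S\subseteq D$, let $N(S)$ be the least model of $Q^{M'}\cup S$. Fix $S$ and $j$, and let
\[
C=S\cup\{a\leftarrow h_j\mid a\in M\}.
\]
We prove three equivalences.

First, $S\models_D A_j$ iff $M$ is an answer set of $P\cup C$. If $S\models_D A_j$, the fixpoint construction derives $S$, then $h_j$, and then all of $M$. Otherwise $S\cup\{h_i\mid S\models_D A_i\}$ is closed under $K_{P\cup C}(\cdot,M)$ and does not contain $h_j$.

Second, $M$ is an answer set of $P\cup C$ iff $M'$ is a stable model of $Q\cup C$. The direction from right to left is part of Definition~\ref{def:faithful}. For the other direction, the definition gives a stable model $M''\supseteq M$ of $Q\cup C$. Every model of $Q^{M''}\cup M$ is a model of $Q^{M''}\cup C$, and so contains $M''$. Hence $M''$ is also a stable model of $Q\cup M$, and $M''=M'$.

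Third, $M'$ is a stable model of $Q\cup C$ iff $h_j\in N(S)$. The set $M'$ satisfies $Q\cup C$, and the reduct is $Q^{M'}\cup C$. If $h_j\in N(S)$, the least model of the reduct contains $M$, so it is the least model $M'$ of $Q^{M'}\cup M$. Otherwise $N(S)$ is a model of the reduct that does not contain $h_j$.

Thus $h_j\in N(S)$ iff $S\models_D A_j$, and it remains to compute $N(S)$ by a network. Constraints of length $0$ are constants, which we evaluate in advance. For each rule of $Q$ that contributes to $Q^{M'}$, take one gate for each reduced body constraint, and form their conjunction. For each atom of $Q$, form the disjunction of the conjunctions that derive it in $Q^{M'}$ and of its input node, if it has one. The gates for the constraints read these disjunctions. Build all conjunctions and disjunctions from gates of fan-in at most $2$.

The network has size $O(\|Q\|)$ and satisfies (ii). The disjunction for an atom fires iff that atom is in $N(S)$. Since $h_j\in N(D)$, the atom $h_j$ occurs in $Q$, and we take its disjunction as $o_j$.
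\end{proof}

\section{A Lower Bound for Threshold Networks}
\label{sec:net}

We show that a small network with fan-in at most $(1-\eps)d$ cannot compare a number $y$ with $w\cdot x$, for a suitable vector $w$ of $d$ integers with $b$ bits each. The proof turns such a network into a description of $w$ with fewer than $db$ bits.

We cannot afford to write down the gates, since one gate may hold about $d^2$ bits. Instead, we first predict the computation on many inputs with $y=w\cdot x$, and then give just enough information to verify the prediction. Apart from a small overhead, this costs about $f$ bits at a gate of fan-in $f$ for each bit that is learned about $w\cdot x$. Since $w\cdot x$ has about $b$ bits, the total is about $(1-\eps)db$. We need four lemmas.

\subsection{Verifying and Predicting Computations}

Fix a wiring and an input. A \emph{schedule} is a map $\tau:G\to\{1,\dots,|G|,\infty\}$. Let $v_g(t)$ list the states of the predecessors of $g$ when the gates that are on are those with $\tau(\cdot)\le t$. The \emph{tests} of $g$ for $\tau$ are the following conditions on a parameter $(\alpha,\theta)$:
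\begin{align}
\ip{\alpha}{v_g(\tau(g)-1)}&\ge\theta &&\text{if }\tau(g)<\infty, \label{eq:plus}\\
\ip{\alpha}{v_g(\min\{\tau(g)-2,\,|G|-1\})}&<\theta &&\text{if }\tau(g)>1. \label{eq:minus}
\end{align}
If $\tau$ gives the true firing times of a network, then every $\pi_g$ passes its tests. The next lemma is a converse.

\begin{lemma}
\label{lem:tests}
Let $\tau$ be a schedule. Suppose that each gate $g$ either is forced to be on exactly from time $\tau(g)$, or is given a parameter with nonnegative weights that passes its tests for $\tau$. Then, at every time $t\le|G|$, the gates that are on are those with $\tau(g)\le t$.
\end{lemma}

\begin{proof}
The claim holds for $t=0$. Assume it for some $t<|G|$, and let $g$ be a gate that is not forced. If $\tau(g)\le t+1$, then $v_g(t)$ is coordinatewise at least the vector in (\ref{eq:plus}), so $g$ is on at time $t+1$. If $\tau(g)>t+1$, then $v_g(t)$ is coordinatewise at most the vector in (\ref{eq:minus}), so $g$ is off at time $t+1$.
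\end{proof}

We will look at inputs two at a time. A \emph{run} on a pair of inputs is a pair of schedules, one for each input. It gives every gate at most four tests. The \emph{true run} consists of the true firing times.

Suppose that the true runs on some sample pairs are known. The \emph{fit} of $g$ is the vector $(\alpha,\theta)$ of least Euclidean norm such that $\alpha\ge0$ and all tests of $g$ in these runs hold, with ``$<\theta$'' strengthened to ``$\le\theta-1$''. These conditions define a closed convex polyhedron that contains a large positive multiple of $\pi_g$. So the fit exists and is unique. It depends only on the wiring, the sample pairs and their runs.

A gate is \emph{wrong} on a further pair if its fit fails one of its tests in the true run on that pair. The \emph{correction list} of the pair consists of the wrong gates, each with its two true firing times. By Lemma~\ref{lem:tests}, the true run is recovered by forcing the gates on the list, using the fits at all other gates, and computing for $|G|$ steps.

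\begin{lemma}
\label{lem:fit}
Consider a network of size $s$, and draw $i$ pairs of inputs independently from one distribution. With respect to the fits for the first $i-1$ pairs, the expected number of gates that are wrong on the last pair is at most $s/i$.
\end{lemma}

\begin{proof}
This is a leave-one-out argument; see \cite{GW01}. Fix $g$, and let $\pi^*$ be its fit for all $i$ pairs. By the Karush--Kuhn--Tucker conditions, $\pi^*$ is a nonnegative combination of the inward normals of the inequalities that are tight at $\pi^*$. By Carath\'eodory's theorem, $f_g+1$ of these inequalities suffice. The same conditions show that $\pi^*$ is the point of least norm for every subsystem that contains these inequalities.

So, for all but at most $f_g+1$ of the pairs, omitting the pair leaves the fit unchanged, and then $g$ is not wrong on the omitted pair. By symmetry, $g$ is wrong on the last pair with probability at most $(f_g+1)/i$. Summing over $g$ gives the claim.
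\end{proof}

\subsection{Cuttings and Linear Forms}

The next lemma is a form of the standard construction of cuttings by random sampling and triangulation \cite{Cla87,Mei93,EHKS17}. We give a proof because we need both the exact exponent and the dependence on the dimension. A vector $v$ \emph{crosses} a set $\sigma$ if the sign (negative, zero or positive) of $\ip{v}{\cdot}$ is not constant on $\sigma$.

\begin{lemma}
\label{lem:cut}
There is an absolute constant $C_0$ with the following property. For every integer $e\ge1$, every $\rho\ge2$ and every finite multiset $V$ of vectors in $\mathbb R^e$, the space $\mathbb R^e$ is covered by at most $(C_0\,\rho e^3\log(\rho e))^e$ sets, called cells, each crossed by at most $|V|/\rho$ members of $V$.
\end{lemma}

\begin{proof}
We may assume that $V$ is nonempty. Let $R$ consist of the $e$ unit vectors and $r$ independent uniform samples from $V$. A \emph{face} is a maximal set of points on which every member of $R$ has constant sign. Each face is a relatively open polyhedral cone, and its closure lies in an orthant. A \emph{ray} is a face of dimension $1$. A vector \emph{separates} two rays if it is positive on one and negative on the other.

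We choose $R$ so that any two rays that are not separated by a member of $R$ are separated by at most $|V|/(\rho e^2)$ members of $V$. A ray is specified by $e-1$ members of $R$ and a sign. Conditioning on the samples that specify two rays, and taking a union bound, we see that the property fails with probability at most
\[
4(r+e)^{2e}\exp\bigl(-(r-2e)/(\rho e^2)\bigr).
\]
This is less than $1$ for some $r=O(\rho e^3\log(\rho e))$.

For each nonzero face $F$, choose a vector $q(F)$ on a ray in the closure of $F$. Write $F'<F$ if $F'\ne F$ lies in the closure of $F$. For each chain $F_1<\dots<F_k$ of nonzero faces, take as a cell the set of combinations of $q(F_1),\dots,q(F_k)$ with strictly positive coefficients. The empty chain gives the cell $\{0\}$.

The cells cover $\mathbb R^e$. Indeed, given a point of a nonzero face $F$, subtract the largest multiple of $q(F)$ that keeps it in the closure of $F$. This multiple is positive and finite, and the result lies in a face $F'<F$, so we can continue by induction.

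A vector that crosses a cell separates two of its at most $e$ generators. No member of $R$ does so, since the generators lie in the closure of one face. Hence at most $|V|/\rho$ members of $V$ cross the cell.

It remains to count the chains. Every chain is part of a chain $\{0\}=F_0<F_1<\dots<F_e$ with $\dim F_i=i$. For each $i\ge1$, choose $v_i\in\pm R$ that vanishes on $F_{i-1}$ and is positive on $F_i$. Then $\operatorname{span}F_{i-1}=\operatorname{span}F_i\cap v_i^\perp$, so $v_1,\dots,v_e$ determine all the spans. They also determine the faces: $F_i$ is the face entered from $F_{i-1}$ by moving inside $\operatorname{span}F_i$ to the side on which $v_i$ is positive. So there are at most $2^e(2(r+e))^e$ cells.
\end{proof}

The last lemma says that the values of $w\cdot x$ on a dense set almost determine $w$, even if they are mixed with wrong values. Let $U=\{0,\dots,2^b-1\}^d$.

\begin{lemma}
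\label{lem:list}
Let $\psi$ be a partial function from $\{0,1\}^d$ to the integers, and let $0\le\eta<d$ be an integer. At most $2^{(\eta+1)d+\eta b}$ vectors $w\in U$ satisfy $\psi(x)=w\cdot x$ for $2^{d-\eta}$ or more points $x$.
\end{lemma}

\begin{proof}
Put $r=d-\eta$. A subspace of dimension less than $r$ contains at most $2^{r-1}$ points of $\{0,1\}^d$. So every such $w$ agrees with $\psi$ on at least $2^{(r-1)r}$ linearly independent $r$-tuples of points. There are at most $2^{dr}$ tuples. On a given independent tuple, at most $2^{\eta b}$ vectors in $U$ agree with $\psi$, since suitable $\eta$ coordinates determine the others. The number of vectors is therefore at most $2^{dr+\eta b-(r-1)r}=2^{(\eta+1)r+\eta b}$.
\end{proof}

\subsection{Comparing a Number with a Weighted Sum}

Let $B=b+\lceil\log d\rceil$ and $Y=\{0,\dots,2^B-1\}$. For $d\ge2$, $w\in U$ and $x\in\{0,1\}^d$, both $w\cdot x$ and $w\cdot x+1$ belong to $Y$. We consider networks whose input nodes are the bits of $x\in\{0,1\}^d$, the bits of $y\in Y$, and the complements of all these bits. Such a network \emph{compares with $w$ on $X\subseteq\{0,1\}^d$} if it has an output gate that, for all $x\in X$ and $y\in Y$, fires iff $w\cdot x\ge y$.

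\begin{theorem}
\label{thm:net}
For every $\eps\in(0,1)$ there is $\gamma>0$ such that the following holds for all sufficiently large $d$ and all integers $b$ with $\log^2d\le b\le d$. There is $w\in U$ such that no network of fan-in at most $(1-\eps)d$ and size at most $\gamma db/\log^2d$ compares with $w$ on a set $X$ with $|X|\ge2^{d-\gamma b}$.
\end{theorem}

\begin{proof}
Let $\delta\in(0,1/10)$ be a small constant, to be chosen at the end, and put
\[
\gamma=\delta^2,\qquad L=\log d,\qquad N=\lceil\delta d\rceil,\qquad \lambda=L/\delta,\qquad \rho=2^\lambda .
\]
Throughout the proof, $d$ is large in terms of $\delta$ and $\eps$, and the constants in $O(\cdot)$ are absolute.

Call $w$ \emph{easy} if a network and a set $X$ as in the statement exist. For every easy $w$, fix such a network and such a set. The size $s$ of the network satisfies $s\le\delta^2db/L^2\le d^2$.

A \emph{point} is a pair $z=(x,y)$ with $x\in\{0,1\}^d$ and $y,y+1\in Y$. It stands for the two inputs $(x,y)$ and $(x,y+1)$. The \emph{tie} of $x\in X$ is the point $(x,w\cdot x)$. Among the points with first component $x$, the tie is the only one at which the output gate fires on the first input and not on the second.

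Draw $x_1,\dots,x_N$ independently and uniformly from $X$, and use their ties as samples. Call the sequence \emph{suitable} for $w$ if the following conditions hold.
\begin{enumerate}
\item[(a)] The correction lists of the $N$ samples, each taken with respect to the fits for the earlier samples, have at most $8sL$ entries in total.
\item[(b)] With respect to the fits for all $N$ samples, the average over $x\in X$ of the number of gates wrong on the tie of $x$ is at most $4s/N$.
\end{enumerate}
By Lemma~\ref{lem:fit}, these two quantities have expectations at most $s(1+\ln N)\le2sL$ and $s/N$. By Markov's inequality, at least half of the sequences in $X^N$ are suitable.

We now show that a decoder who knows a suitable sequence can recover $w$ from a message of $(1-\eps+O(\delta))db$ bits. The decoder has no limit on its computation. The message has four parts.

\medskip
\noindent\emph{Part 1: the samples.}
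Write down the wiring and the output gate, the numbers $w\cdot x_1,\dots,w\cdot x_N$, and the correction lists in (a). An entry of a list takes $O(L)$ bits. With delimiters, this part has length
\[
O(sL)+NB+O\bigl((N+sL)L\bigr)=O(\delta db).
\]
The decoder recovers the true runs on the samples one after another, and so obtains the fits for all $N$ samples.

\medskip
\noindent\emph{Part 2: a prediction.}
By (b), at least half of the ties have at most $8s/N$ wrong gates. The number of possible correction lists with at most this many entries is $2^{O(sL/N)}=2^{O(\delta b)}$. So one list is the correction list of all ties in a set $T_0$ with
\[
|T_0|\ge2^{d-O(\delta b)} .
\]
Write down this list, using $O(\delta b)$ bits.

At every point, the decoder now forces the gates on this list, uses the fits at the other gates, and computes for $|G|$ steps on both inputs. This defines the \emph{predicted run} at that point, in which a gate that is still off has time $\infty$. Let $\Omega_0$ be the set of points at which the output gate is predicted to fire on the first input and not on the second.

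Call $z\in\Omega_0$ \emph{confirmed} if the true parameters pass all tests of the predicted run at $z$. By Lemma~\ref{lem:tests}, the predicted run at a confirmed point is the true run. Therefore:
\begin{equation}
\label{eq:sound}
\text{if $(x,y)$ is confirmed and $x\in X$, then $y=w\cdot x$.}
\end{equation}
The prediction is correct on $T_0$, so $T_0\subseteq\Omega_0$ and every point of $T_0$ is confirmed.

\medskip
\noindent\emph{Part 3: verification.}
Arrange the tests of a run in $J=4|G|$ \emph{slots}. A slot is given by a gate, one of the two inputs, and one of the forms (\ref{eq:plus}) and (\ref{eq:minus}). Fix a slot of a gate $g$. Whether $\pi_g$ passes the test in this slot at a point $z$ is determined by the sign of $\ip{\varphi(z)}{\pi_g}$. Here $\varphi(z)=(v,-1)\in\mathbb R^{f_g+1}$, where $v$ is the vector in the test. If the slot has no test at $z$, we put $\varphi(z)=0$ and regard the test as passed. The decoder knows $\varphi$.

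We process the slots in order and maintain sets $T\subseteq\Omega$, starting with $T_0\subseteq\Omega_0$. The decoder will always know $\Omega$, but need not know $T$. In one step, apply Lemma~\ref{lem:cut} to the multiset $(\varphi(z))_{z\in\Omega}$ for the current slot, using a cover agreed in advance for each multiset. Write down the index of a cell that contains $\pi_g$.

Let $\Omega^?$ be the set of $z\in\Omega$ for which $\varphi(z)$ crosses this cell. Let $\Omega^+$ be the set of the other points of $\Omega$ at which the test is passed. The decoder knows both sets. We have $|\Omega^?|\le|\Omega|/\rho$ and $T\subseteq\Omega^?\cup\Omega^+$. Write one more bit to say which of the following cases applies.
\begin{itemize}
\item If $|T\cap\Omega^?|\ge|T|/(2J)$, replace $\Omega$ by $\Omega^?$ and $T$ by $T\cap\Omega^?$, and stay at the same slot. This is a \emph{narrowing step}.
\item Otherwise, replace $\Omega$ by $\Omega^+$ and $T$ by $T\cap\Omega^+$, and move to the next slot. This is a \emph{passing step}.
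\end{itemize}

There are at most $J$ passing steps, and $(1-1/(2J))^J\ge1/2$. So whenever $q$ narrowing steps have been made,
\begin{equation}
\label{eq:squeeze}
\tfrac12\,(2J)^{-q}\,|T_0|\ \le\ |T|\ \le\ |\Omega|\ \le\ 2^{d+B}\rho^{-q}.
\end{equation}
Since $\log(2J)\le3L=3\delta\lambda$, this gives $(1-3\delta)q\lambda\le B+O(\delta b)$, and hence
\begin{equation}
\label{eq:q}
q\lambda\le(1+O(\delta))\,b .
\end{equation}
In particular, the process ends. At the end, every point of $\Omega$ has passed the test in every slot, and so is confirmed. Moreover, $q\log(2J)\le3\delta q\lambda=O(\delta b)$, so (\ref{eq:squeeze}) gives $|T|\ge2^{d-O(\delta b)}$.

By Lemma~\ref{lem:cut}, a step at a gate $g$ takes at most
\[
(f_g+1)(\lambda+O(L))=(1+O(\delta))(f_g+1)\lambda
\]
bits. Each gate has four passing steps, so all passing steps together take $O(s\lambda)=O(\delta db)$ bits. By (\ref{eq:q}) and the bound on the fan-in, the narrowing steps take at most
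\[
(1+O(\delta))\bigl((1-\eps)d+1\bigr)\,q\lambda\ \le\ (1-\eps+O(\delta))\,db
\]
bits.

\medskip
\noindent\emph{Part 4: the vector $w$.}
The decoder puts $\psi(x)=y$ whenever $(x,y)$ is the only point of the final set $\Omega$ with first component $x$. By (\ref{eq:sound}), $\psi(x)=w\cdot x$ for every $x$ whose tie is in the final set $T$. For small $\delta$, Lemma~\ref{lem:list} therefore applies with a fixed integer $\eta=O(\delta b)$, $\eta<d$. It places $w$ in a list of at most $2^{O(\delta db)}$ vectors that the decoder knows. Write down the position of $w$ in this list.

\medskip
This completes the message. It shows that a fixed sequence is suitable for at most $2^{(1-\eps+O(\delta))db}$ easy vectors. There are $2^{dN}$ sequences, and every easy vector has at least $\frac12\,2^{(d-\gamma b)N}$ suitable ones. The number of easy vectors is thus at most
\[
2^{1+\gamma bN}\cdot2^{(1-\eps+O(\delta))db}=2^{(1-\eps+O(\delta))db}.
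\]
If $\delta$ is a small enough multiple of $\eps$, this is less than $|U|=2^{db}$.
\end{proof}

The monotonicity of the gates is no restriction when there are no cycles.

\begin{corollary}
\label{cor:circuit}
For every fixed $\eps\in(0,1)$ and all large $n$, there is a linear threshold function of $n$ variables that requires $\Omega(n^2/\log^2n)$ wires in every acyclic circuit of threshold gates with arbitrary real weights and fan-in at most $(1-\eps)n$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:net} with $\eps/2$, $d=\lceil(1-\eps/2)n\rceil$ and $b=\lfloor\eps n/5\rfloor$. Then $(1-\eps)n\le(1-\eps/2)d$, and $w\cdot x\ge y$ is a threshold function of $d+B\le n$ bits.

Given a circuit for it, remove the gates without inputs and add the complement of every other gate, which is again a threshold gate. Then remove each negative weight by reading the complementary node and shifting the threshold. The result is a network with the same fan-in that compares with $w$ on $\{0,1\}^d$. Its size is at most four times the number of wires of the circuit.
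\end{proof}

\section{Lower Bounds for Weight Constraint Encodings}
\label{sec:main}

We now return to aggregates. We show that a small faithful encoding needs one long constraint for each bound, and derive the two results stated in the introduction.

\subsection{When Sharing and Splitting Fail}

\begin{theorem}
\label{thm:main}
For every $\eps\in(0,1)$ there is $c\in(0,1)$ such that the following holds for all sufficiently large $n$. Let $\aggr$ be $\SUM$ or $\AVG$, and let $m$ and $b$ be positive integers with
\[
m\log^2n\le b\le cn/m .
\]
There is an $(n,m)$-program for $\aggr$ such that every faithful encoding $Q$ of it satisfies at least one of the following:
\begin{enumerate}
\item[(i)] $Q$ has at least $m$ occurrences of constraints of length greater than $(1-\eps)n$;
\item[(ii)] $\|Q\|\ge c\,nb/\log^2n$.
\end{enumerate}
Its values and bounds have at most $b+O(\log n)$ bits, and for $\SUM$ they are positive.
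\end{theorem}

\begin{proof}
We take $c\le\eps/10$. Let $d=\lceil(1-\eps/2)n\rceil$, so that $(1-\eps)n\le(1-\eps/2)d$ and $\log^2d\le b\le d$. Let $\gamma$ and $w$ be given by Theorem~\ref{thm:net} for $\eps/2$, $d$ and $b$. Since $B\le2b$, we have $d+2mB<n$ for large $n$.

\medskip
\noindent\emph{The program.}
Call the atoms of the domain $p_1,\dots,p_n$. We first give each $p_i$ a \emph{nominal weight} $\omega_i$. For $i\le d$, let $\omega_i=w_i$. The next $2mB$ atoms form blocks $E_1,\dots,E_m$. For each $r=0,\dots,B-1$, every block has one atom of nominal weight $2^r$ and a \emph{partner} of that atom of nominal weight $0$. The remaining atoms, which include $p_n$, have nominal weight $0$. Put
\[
a_i=n^2\omega_i+i,\qquad t_j=j(2^B-1),\qquad n_j=\lfloor d/2\rfloor+(2j-1)B+1,\qquad \Delta=n^2t_m .
\]
For $\SUM$, the value of $p_i$ is $a_i$, and $k_j=n^2t_j$. For $\AVG$, the values are the same except that $p_n$ has the negative value $a_n-\Delta$, and
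\[
k_j=\lfloor(n^2t_j-\Delta)/n_j\rfloor\le0 .
\]
In both cases the values are distinct, and all numbers have at most $b+O(\log n)$ bits.

\medskip
\noindent\emph{The comparisons that it contains.}
Let $x\in\{0,1\}^d$ have exactly $\lfloor d/2\rfloor$ ones. For $0\le j\le m$, let
\[
I_j(x)=\{p_i\mid i\le d,\ x_i=1\}\cup\{p_n\}\cup E_1\cup\dots\cup E_j .
\]
For $j\ge1$ and $y\in Y$, obtain $S_j(x,y)$ from $I_{j-1}(x)$ by adding $B$ atoms of $E_j$. For each $r$, we add the atom of nominal weight $2^r$ if bit $r$ of $y$ is $0$, and its partner otherwise. Then
\begin{equation}
\label{eq:sandwich}
I_{j-1}(x)\subseteq S_j(x,y)\subseteq I_j(x).
\end{equation}
The set $S_j(x,y)$ has $n_j$ atoms and total nominal weight $\omega=t_j+w\cdot x-y$.

Let $\Sigma$ be the sum of the $a_i$ over this set. Then $n^2\omega\le\Sigma\le n^2\omega+n(n+1)/2$. So $\Sigma\ge n^2t_j$ if $w\cdot x\ge y$, and $\Sigma\le n^2t_j-n$ otherwise. The set satisfies $A_j$ iff $\Sigma\ge n^2t_j$ in the case of $\SUM$, and iff $\Sigma\ge k_jn_j+\Delta$ in the case of $\AVG$. Both thresholds lie in $(n^2t_j-n,\ n^2t_j]$. Hence $S_j(x,y)$ satisfies $A_j$ iff $w\cdot x\ge y$.

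All atoms outside $S_j(x,y)$ have positive values, and $k_j\le0$ in the case of $\AVG$. So adding such atoms cannot make $A_j$ false, and we obtain
\begin{equation}
\label{eq:compare}
S_j(x,y)\models_D A_j\quad\text{iff}\quad w\cdot x\ge y .
\end{equation}
Taking $y=0$ shows that $D$ satisfies every $A_j$.

\medskip
\noindent\emph{Removing the long gates.}
Suppose that a faithful encoding $Q$ satisfies neither (i) nor (ii), and take the network of Lemma~\ref{lem:network}. Call a gate \emph{long} if its fan-in exceeds $(1-\eps)n$. There are fewer than $m$ long gates.

Along the chain $I_0(x)\subseteq\dots\subseteq I_m(x)$, each gate changes from not firing to firing at most once. So for every $x$ there is $j$ such that the same set $\Gamma$ of long gates fires on $I_{j-1}(x)$ and on $I_j(x)$. By (\ref{eq:sandwich}), $\Gamma$ is then the set of long gates that fire on $S_j(x,y)$, for every $y$. One pair $(j,\Gamma)$ serves for all $x$ in a set $X$ with
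\[
|X|\ge\frac{2^d}{(d+1)\,m\,2^m}\ge2^{d-\gamma b}.
\]
The last inequality holds for large $n$ because $b\ge m\log^2n$.

Replace each gate in $\Gamma$ by the constant $1$, and each other long gate by the constant $0$; constants are gates of fan-in $0$. On an input $S_j(x,y)$ with $x\in X$, this does not change the set of gates that fire. Indeed, the old set is closed in the new network, so it contains the new set. Conversely, induction on the old firing times shows that every gate of the old set still fires.

As $x$ and $y$ vary, the membership of an atom in $S_j(x,y)$ is a bit of $x$, a bit of $y$, the complement of a bit of $y$, or a constant. Absorb the constant inputs into the thresholds. By (\ref{eq:compare}), the resulting network, with output gate $o_j$, compares with $w$ on $X$. Its fan-in is at most $(1-\eps/2)d$. Its size is $O(\|Q\|)=O(c\,nb/\log^2n)$, which is at most $\gamma db/\log^2d$ if $c$ is small enough. This contradicts the choice of $w$.
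\end{proof}

The first consequence is that the encoding in Proposition~\ref{prop:upper} is optimal.

\begin{corollary}
\label{cor:share}
Let $\aggr$ be $\SUM$ or $\AVG$. For every $\eps\in(0,1)$ there is $c'>0$ such that, for all large $n$ and all $1\le m\le c'\sqrt n/\log n$, some $(n,m)$-program for $\aggr$ has no faithful encoding of size less than $(1-\eps)nm$. Its values and bounds have $O_\eps(m\log^2n)$ bits.
\end{corollary}

\begin{proof}
Let $c$ be as in Theorem~\ref{thm:main}, and put $c'=c/2$ and $b=\lceil m\log^2n/c\rceil$. Then $mb\le2m^2\log^2n/c\le cn$, so the theorem applies. In case (i) we have $\|Q\|\ge(1-\eps)nm$, and in case (ii) we have $\|Q\|\ge nm$.
\end{proof}

For $m=o(\sqrt n/\log n)$, the worst-case size of a smallest faithful encoding is therefore $(1\pm o(1))nm$. For the largest $m$ allowed in the corollary it is $\Omega(n^{3/2}/\log n)$, while Example~\ref{ex:sat} expresses the truth values of the same $\SUM$ aggregates with $O(n)$ literals.

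The second consequence concerns a single aggregate.

\begin{corollary}
\label{cor:split}
Let $\aggr$ be $\SUM$ or $\AVG$, and fix $\eps\in(0,1)$. For all large $n$ there is an $(n,1)$-program for $\aggr$, with numbers of $O(n)$ bits, such that every faithful encoding whose constraints all have length at most $(1-\eps)n$ has size $\Omega(n^2/\log^2n)$. For $\SUM$ the values are positive.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $m=1$ and $b=\lfloor cn\rfloor$.
\end{proof}

A $\SUM$ aggregate with $n$ positive values of $b$ bits can be written with normal rules in size $nb\cdot\operatorname{polylog}(n)$, by sorting the columns of bits and merging the carries \cite{BGJ14}; see also \cite{BW06}. So for $\SUM$, Corollary~\ref{cor:split} is tight up to a polylogarithmic factor.

\medskip
\noindent\textbf{Remark.}
The scope of Theorem~\ref{thm:main} is limited in three ways. First, size counts literal occurrences, as it does in the linear bound of \cite{LY}. The hard programs contain long numbers, and our bounds are not superlinear in the number of bits needed to specify them. Second, an encoding must work in every definite context. A translation that inspects the whole program, for instance to detect that an aggregate is not recursive, is not covered. Third, Lemma~\ref{lem:network} uses the fact that the correspondence in Definition~\ref{def:faithful} is one-to-one. The encoding in Proposition~\ref{prop:upper} has this property, but the correctness theorem in \cite{LY} does not demand it. We prove nothing about encodings in which one answer set is represented by several stable models.

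\subsection{Comparison to Earlier Lower Bounds}

Bessiere, Katsirelos, Narodytska and Walsh \cite{BKNW09} obtained lower bounds for CNF decompositions of constraints by extracting a monotone circuit from the decomposition. Lemma~\ref{lem:network} follows this idea. The known lower bounds for monotone circuits do not finish the argument here. Those that allow arbitrary depth and threshold gates with arbitrary nonnegative weights are usually proved for monotone real circuits \cite{Pud97}. But $m$ comparisons of one positive sum have a monotone real circuit of size $O(n+m)$.

The fact that a monotone gate changes only once along a chain of inputs is classical, and is used in $\Omega(n\log n)$ bounds for monotone merging and sorting \cite{PV76}. What the proof of Theorem~\ref{thm:main} adds is that the gate used up by each bound must be long.

Chen, Oliveira and Servedio \cite{COS17} proved exponential lower bounds for simulating a weighted threshold gate by monotone majority circuits of constant depth. The wire lower bounds of Kane and Williams \cite{KW16} concern explicit functions and depths two and three. Corollary~\ref{cor:circuit} gives no explicit function, but it restricts neither depth nor weights. Direct counting does not yield it. There are $2^{O(f^2)}$ threshold functions of $f$ variables, so counting circuits of fan-in $f$ gives only $\Omega(n^2/(f+\log n))$ wires, which is linear for $f=(1-\eps)n$.

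Part 3 of the proof of Theorem~\ref{thm:net} borrows an idea from multilevel range searching \cite{Mat93}. There, the exponent for a conjunction of linear tests is governed by the largest dimension of a test, and not by the sum of the dimensions. Integer inner products have also been used to separate oracles in communication complexity \cite{CLV19}. In our setting the dimension grows, the number of tests may far exceed the precision $b$, and recursion makes the order of the tests depend on the input. Parts 1 and 2 of the proof deal with the last of these difficulties.

\section{Conclusion}
\label{sec:concl}

For $m=o(\sqrt n/\log n)$ bounds, encoding each instance of a $\SUM$ or $\AVG$ aggregate by its own weight constraint is optimal among faithful encodings, up to a factor $1+o(1)$ in the worst-case number of literals. The linear size that Liu and You obtain for ground aggregates therefore cannot be extended to aggregates whose result is a variable. The constraints also cannot be shortened by a constant fraction without an almost quadratic cost in the worst case.

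We do not know whether the size remains close to $nm$ for all $m\le n$. Our construction spends about $2b$ atoms on each bound and needs $b\ge m\log^2n$, which accounts for the limit on $m$. It would also be useful to find explicit hard values, and to determine how much can be saved when an answer set may be represented by several stable models.

\end{document}
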